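# A Short Convergence Proof for Distributed Nash Equilibrium Seeking Under a Sharp Resonance Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Stanković, Johansson, and Stipanović on almost sure convergence of discrete-time extremum seeking to a Nash equilibrium. The setting involves analytic costs, stable linear dynamics, measurement noise, bounded trajectories, and a Lyapunov condition. We give a short, self-contained proof, which removes the filters by summation by parts and averages over one period before expanding the costs. The printed theorem needs two amendments, both used tacitly in its original proof: the Lyapunov inequality must extend to the boundary of the confining ball, and resonances among the perturbations must be negligible. Counterexamples show that neither amendment can be dropped. The resonance condition is automatic for amplitudes of the same order, and it is necessary if given gains and frequencies are to work for all admissible games and filters.**

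***Index Terms*—Averaging, convergence, extremum seeking, Nash equilibrium, resonance, stochastic approximation.**

## I. Introduction

Extremum seeking allows the players of a game to approach a Nash equilibrium without a model of their costs. Each player adds a small sinusoid to its action and correlates its measured cost with that sinusoid. Stanković, Johansson, and Stipanović [1], building on [2], introduced such a scheme with vanishing gains, noisy measurements, and linear dynamics in the loop. Their main result, [1, Theorem 1], asserts almost sure (a.s.) convergence.

Related schemes have been analyzed in other settings. Deterministic Nash equilibrium seeking is treated by averaging in [3] and [4]. In [5], Poisson's equation is applied to continuous-time extremum seeking with a washout filter and a nonvanishing perturbation. The algorithm in [6] uses martingale differences in place of sinusoids. For the theorem of [1] itself, we know of no proof other than the original. It expands the costs about the equilibrium and follows the resulting terms through the filters. It uses six lemmas, including a stochastic approximation theorem from [7], a convergence criterion for correlated noise from [8], and a modulation lemma from [9].

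In this paper the expansion comes last. We first replace the filters by their frequency responses, at the price of a convergent series. This requires no information about the structure of the measured signal, and it leaves only independent noise. Averaging over one period then reduces the update to a single Fourier coefficient of the cost. Two elementary lemmas suffice, and both are proved here. The only probabilistic limit theorem used is Kolmogorov's criterion: a series of independent, zero-mean random variables with summable variances converges a.s.

The ingredients have precedents. The filter identity is the Beveridge–Nelson decomposition, as used by Phillips and Solo [10]. Cancellation over a cycle of deterministic perturbations is used in [11]. Our negligible errors are those satisfying the weighted averaging condition of [12]. The final Lyapunov argument is of a classical deterministic type; see [7], [13].

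The theorem of [1] is false under a literal reading of its assumptions, so we prove it with the two amendments named in the abstract. Restrictions on resonant frequencies are familiar in extremum seeking [3]. The one used here excludes only those gains and frequencies for which the theorem fails.

Section II states the algorithm and the assumptions, and Section III contains the convergence proof. Section IV, on which that proof does not depend, justifies the amendments.

## II. Nash Equilibrium Seeking Algorithm

Player $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^2$. Its cost $J_i(u)$ depends only on $u_i$ and on the actions of a set $\mathcal N_i$ of other players. We identify $\mathbb R^2$ with $\mathbb C$ and write $\iota=\sqrt{-1}$ and $\lambda_i=e^{\iota\omega_i}$. The algorithm of [1] is then, for $k\ge1$,

$$w_i(k)=H_i\big[G_i[J_i(u(k))]+n_i(k)\big],\tag{1}$$

$$\xi_i(k)=e^{-\iota\varphi_i}\varepsilon_i(k)\lambda_i^k w_i(k),\tag{2}$$

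$$u_i(k)=u_0^i(k)-F_i\Big[\tfrac1{z-1}[\xi_i(k)]\Big],\qquad u_0^i(k)=F_i[\alpha_i(k)\lambda_i^k].\tag{3}$$

Here $M[y]$ is the output of a real, causal, linear time-invariant filter with transfer function $M(z)$, input $y$, and arbitrary initial state. As in the stability assumption of [1], $F_i(z)$ is scalar; Remark 2 covers matrices. With $\Delta y(k)=y(k+1)-y(k)$, the tracking error $x=u-u^*-u_0$ relative to an equilibrium $u^*$ satisfies

$$\Delta x_i=-F_i[\xi_i].\tag{4}$$

We keep the numbering of [1].

*Assumption on the Noise:*

(A.1) The vectors $n(k)$ are independent, with zero means and uniformly bounded covariances.

*Assumptions on the Parameters:*

(A.2), (A.3) The deterministic positive sequences $\varepsilon_i$ and $\alpha_i$ decrease to zero.

(A.4) $\sum_k\varepsilon_i\alpha_i=\infty$.

(A.5) $\sum_k\varepsilon_i\varepsilon_j<\infty$ for $j\in\mathcal N_i\cup\{i\}$.

(A.6) $\sum_k\varepsilon_i\alpha_i\alpha_j<\infty$ for $j\in\mathcal N_i$.

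(A.7) $\varepsilon_i\alpha_i=\rho\,(c_i+o(1))$, where $\rho=\min_j\varepsilon_j\alpha_j$ and $c_i>0$. This is implied by [1, (7)], which defines the constants $c_i$.

(A.8) $\omega_i/\pi\in(0,1)$ is rational, and $\omega_i\ne\omega_j$ for $j\in\mathcal N_i$.

*Assumptions on the Game and on Stability:*

(A.9) Each $J_i$ is continuously differentiable and strictly convex in $u_i$, and $u^*$ is a Nash equilibrium.

(A.10) The filters are stable: their impulse responses and free responses decay exponentially.

(A.11) Almost surely, $x(k)$ stays in a bounded open ball $B\ni0$. The costs are analytic in a neighborhood of $u^*+\overline B$.

(A.12) Some $V\in C^1(\mathbb R^{2N})$ satisfies

$$\nabla V(x)^TKg(x)>0\quad\text{for all }x\in\overline B\setminus\{0\}.\tag{5}$$

Here $g_i(x)=\nabla_iJ_i(u^*+x)$ and $K=\operatorname{diag}\{c_iK_i\}$, where $K_i$ is the real $2\times2$ matrix of multiplication by $F_i(1)\bar\theta_i$, with $\theta_i=e^{\iota\varphi_i}(F_iG_iH_i)(\lambda_i)$.

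Our form of (A.11) follows from the assumptions of [1]; see Section IV-3. The first amendment is the closure in (5). Assumption (A.12) in [1] has $B$, although Lemma 1 and Remark 2 there take the inequality at all nonzero points.

The second amendment needs a definition. Call a sequence $e$ *negligible* if the solutions of

$$y(k+1)=(1-\rho(k))y(k)+e(k)\tag{6}$$

tend to zero. Since $\rho\to0$ and $\sum\rho=\infty$, initial values and finitely many terms are irrelevant. Negligible sequences form a vector space, which contains $e$ in each of the following cases.

- **(N1)** $e=o(\rho)$. Indeed, for each $\eta>0$, eventually $|y(k+1)|-\eta\le(1-\rho(k))(|y(k)|-\eta)$.
- **(N2)** $\sum e$ converges. Write $e=\Delta r$ with $r\to0$. Then $y-r$ solves (6) with input $-\rho r$, and (N1) applies.
- **(N3)** $e=O(b)$ for a negligible $b\ge0$. This follows by comparison in (6), once $\rho\le1$.

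Fix an integer $T\ge1$ with $\lambda_j^T=1$ for all $j$. A *resonance* of player $i$ is an integer vector $m=(m_j)_{j\in\mathcal N_i}$ with $|m_j|<T$ and $\prod_j\lambda_j^{m_j}=\lambda_i$. Write $\alpha^{|m|}=\prod_j\alpha_j^{|m_j|}$.

*Assumption on Resonances:*

(R) For every $i$ and every resonance $m$ of player $i$, the sequence $\varepsilon_i\alpha^{|m|}$ is negligible.

By (A.8), every resonance has $\sum_j|m_j|\ge2$. Hence (N1) gives (R) whenever $\alpha_j^2=o(\alpha_i)$ for $j\in\mathcal N_i$. This covers amplitudes of the same order, and thus all the gains recommended or simulated in [1]. The original proof treats the resonant terms as summable by (A.6), in item 1) after [1, (32)]. Summability would imply (R), but it does not follow from (A.6).

## III. Convergence Analysis

Write $a\simeq b$ if $\sum_k(a(k)-b(k))$ converges a.s. Call a random sequence *tame* if it is the sum of an a.s. bounded sequence and a sequence bounded in mean square. By the triangle inequality, stable filters preserve tameness, $\ell^1$, $\ell^2$, and convergence to zero.

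Lemma 1 removes the filters, and Lemma 2 is the Lyapunov argument. Their proofs are in the Appendix.

*Lemma 1:* Let $M$ be a stable filter, let $|\lambda|=1$, and let the deterministic sequence $a$ decrease to zero.

1. $M[a\lambda^k]-M(\lambda)a\lambda^k\in\ell^1$.
2. If $y\to0$, then $M[y]\simeq M(1)y$.
3. If $a\in\ell^2$ and $y$ is tame, then $ay\in\ell^2$ a.s., and $a\lambda^kM[y]\simeq M(\bar\lambda)a\lambda^ky$.

*Lemma 2:* Let $Q\subset\mathbb R^d$ be compact, $f:Q\to\mathbb R^d$ continuous, and $V\in C^1(\mathbb R^d)$, with $\nabla V^Tf>0$ on $Q\setminus\{0\}$. If $x(k)\in Q$ for all $k$ and $\Delta x+\rho f(x)$ is negligible, then $x(k)\to0$.

***Theorem 1:*** Under (A.1)–(A.12), as stated above, and (R), the actions generated by (1)–(3) converge to $u^*$ a.s.

*Proof:* The perturbations tend to zero. For large $k$, the costs are therefore evaluated below only in a slight enlargement of $u^*+\overline B$, where they are analytic and Lipschitz. In particular, $J_i(u(k))$ is a.s. bounded.

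*Step 1: Removing the filters and the noise.* The sequence $w_i$ is tame. Hence $\xi_i\in\ell^2$ by Lemma 1(3), and $\Delta x\in\ell^2$ by (4), a.s. Apply Lemma 1(2) to $F_i$, and Lemma 1(3) to $H_i$ and then $G_i$:

$$\Delta x_i\simeq-F_i(1)e^{-\iota\varphi_i}H_i(\bar\lambda_i)\,\varepsilon_i\lambda_i^k\big(G_i(\bar\lambda_i)J_i(u)+n_i\big).$$

Kolmogorov's criterion gives $\varepsilon_i\lambda_i^kn_i\simeq0$. Thus

$$\Delta x_i\simeq-\gamma_i\varepsilon_i\lambda_i^kJ_i(u),\qquad\gamma_i=F_i(1)e^{-\iota\varphi_i}(G_iH_i)(\bar\lambda_i).\tag{7}$$

*Step 2: Averaging.* Put $v(k)=u^*+x(k)$ and $p_j(k,t)=F_j(\lambda_j)\alpha_j(k)\lambda_j^t$. By Lemma 1(1), and because $\Delta x$ and $\Delta\alpha_j$ are in $\ell^2$, for each fixed $t\ge0$ we have

$$u(k+t)-v(k)-p(k,k+t)\in\ell^2.$$

Consequently,

$$\begin{aligned}\varepsilon_i(k)\lambda_i^kJ_i(u(k))&\simeq\varepsilon_i(k+t)\lambda_i^{k+t}J_i(u(k+t))\\&\simeq\varepsilon_i(k)\lambda_i^{k+t}J_i\big(v(k)+p(k,k+t)\big).\end{aligned}$$

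The first relation shifts a sequence that tends to zero. The second uses $\Delta\varepsilon_i\in\ell^1$, the Lipschitz bound, and the Cauchy–Schwarz inequality with $\varepsilon_i\in\ell^2$. Let $\langle\cdot\rangle$ denote the mean over $t=0,\dots,T-1$. Averaging and using periodicity, we obtain

$$\Delta x_i\simeq-\gamma_i\varepsilon_iA_i,\qquad A_i(k)=\big\langle\lambda_i^tJ_i(v(k)+p(k,t))\big\rangle.\tag{8}$$

*Step 3: Computing the mean.* Let $p_{-i}$ be $p$ with its $i$th component set to zero. Since $p\to0$ and the gradient is uniformly continuous,

$$J_i(v+p)=J_i(v+p_{-i})+\tfrac12\big(g_i(x)\bar p_i+\overline{g_i(x)}\,p_i\big)+o(\alpha_i).$$

As $\langle\lambda_i^{2t}\rangle=0$, this gives

$$A_i=\tfrac12\overline{F_i(\lambda_i)}\,\alpha_ig_i(x)+o(\alpha_i)+\chi_i,\qquad\chi_i=\langle\lambda_i^tJ_i(v+p_{-i})\rangle.\tag{9}$$

Expand $J_i(v+p_{-i})=\sum_\nu d_\nu(v,t)\alpha^\nu$ in powers of the amplitudes $\alpha_j$, $j\in\mathcal N_i$. Analyticity and compactness give Cauchy's estimate $|d_\nu|\le C^{1+\sum_j\nu_j}$, uniformly in $t$ and $v\in u^*+\overline B$.

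The quantities $p_j$ and $\bar p_j$ are multiples of $\alpha_j\lambda_j^{t}$ and $\alpha_j\lambda_j^{-t}$. Hence $d_\nu(v,\cdot)$ is a linear combination of the functions $\prod_j\lambda_j^{-m_jt}$ with $|m_j|\le\nu_j$, and we may take $|m_j|<T$ because $\lambda_j^T=1$. Thus $\langle\lambda_i^td_\nu\rangle=0$ unless some resonance $m$ satisfies $|m_j|\le\nu_j$ for all $j$. Summing the geometric bound over these $\nu$ yields

$$\chi_i=O\Big(\sum_{m\text{ a resonance of }i}\alpha^{|m|}\Big).$$

By (R) and (N3), $\varepsilon_i\chi_i$ is negligible.

Finally, $\gamma_i\overline{F_i(\lambda_i)}=F_i(1)\bar\theta_i$. Equations (8) and (9), with (A.7), (N1), and (N2), show that

$$\Delta x+\tfrac12\rho Kg(x)$$

is a.s. negligible. Lemma 2 with $Q=\overline B$ gives $x\to0$, and so $u=u^*+x+u_0\to u^*$ a.s. ∎

*Remark 1 (On the Assumptions):* We did not use (A.6), and we used (A.5) only for $j=i$. Relation (8) requires neither (R) nor (A.12). If (5) is known only in $B$, taking $Q$ to be the closure of the trajectory gives convergence on almost every path with no limit point on $\partial B$.

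*Remark 2 (Matrix Dynamics):* If $F_i(z)$ is a $2\times2$ matrix, apply Lemma 1 entrywise and take $p_i=\alpha_i\operatorname{Re}\{\lambda_i^tF_i(\lambda_i)q\}$, where $q=(1,-\iota)^T$. The same proof applies with $K_i=F_i(1)\operatorname{Re}\{e^{\iota\varphi_i}(G_iH_i)(\lambda_i)\,\bar qq^TF_i(\lambda_i)^T\}$.

## IV. Discussion

Both counterexamples below have no noise, unit filters, $\varphi_i=0$, and $u^*=0$. The costs are $J_i=\delta P_i$, with $P_i$ polynomial and $0<\delta\le1$. If $x(k)$ lies in a fixed bounded set, then $x$ moves by $O(\delta\max_j\varepsilon_j(k))$ during the next $T$ steps. Freezing the state and the gains over these steps gives

$$x_i(k+T)=x_i(k)-T\varepsilon_i(k)A_i(k)+O(\delta\beta(k)),\tag{10}$$

uniformly in $k$ and $\delta$, with the summable sequence

$$\beta(k)=\sum_j\big(\varepsilon_j(k)^2+\varepsilon_j(k)-\varepsilon_j(k+T)+\alpha_j(k)-\alpha_j(k+T)\big).$$

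*1) Necessity of the Resonance Condition:* No weaker condition on the parameters can replace (R).

***Theorem 2:*** Suppose that the gains, frequencies, and neighbor sets satisfy (A.2)–(A.8) and violate (R). Then, in the above setting, there are polynomial costs and an initial state for which (A.1)–(A.12) hold, but $u(k)$ does not converge to the unique Nash equilibrium.

*Proof:* Choose a player $i$ and a resonance $m$ for which $b=\varepsilon_i\alpha^{|m|}$ is not negligible, with $\sum_j|m_j|$ minimal. By (N3), player $i$ has no resonance $m'$ of smaller degree with $|m'_j|\le|m_j|$ for all $j$. Let

$$h(u)=\prod_{m_j>0}u_j^{m_j}\prod_{m_j<0}\bar u_j^{-m_j},$$

and take

$$P_i=|u_i|^2+2\operatorname{Re}\{(u_i-1)\overline{h(u)}\},\qquad P_j=|u_j|^2\quad(j\ne i).$$

Then $g_i=2\delta(x_i+h(x))$ and $g_j=2\delta x_j$, so the origin is the unique equilibrium. On any bounded ball, $|h(x)|\le C|x_{-i}|$. Hence (5) holds there with $V=|x_i|^2+\Lambda|x_{-i}|^2$ for large $\Lambda$.

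Expanding $h$ and using the minimality of $m$, we find $\langle\lambda_i^t\overline{h(x+p)}\rangle=\alpha^{|m|}$ and $\langle\lambda_i^th(x+p)\rangle=0$. Therefore

$$A_j=\delta\alpha_jx_j\quad(j\ne i),\qquad A_i=\delta\alpha_i(x_i+\psi)+\delta\alpha^{|m|}(x_i-1),\tag{11}$$

where $|\psi|\le2\max_t|h(x+p)|$.

To verify boundedness, start at $x(1)=0$. Let $L\ge1$ bound $|\psi|$ whenever $|x_j|\le1$ for all $j\ne i$. For small $\delta$, up to the error in (10), $x_j(k+T)$ is a convex combination of $x_j(k)$ and $0$. Likewise, $x_i(k+T)$ is a convex combination of $x_i(k)$, $-\psi$, and $1$. Choose $\delta$ so that the error bounds on the set $\{|x_i|\le L+1,\ |x_j|\le1\text{ for }j\ne i\}$ sum to less than one. By induction, $x(k)$ lies in this set for $k=1,T+1,\dots$. Thus (A.11) holds for a large ball.

If $x\to0$, then $\psi\to0$ and $\Delta x\simeq0$. By (8) and (11), $b(1-x_i)$ is then negligible. Its real part eventually exceeds $b/2$, so $b$ is negligible by (N3), a contradiction. ∎

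*Example 1:* Take $N=2$, $\mathcal N_1=\{2\}$, $\mathcal N_2=\emptyset$, and

$$(\omega_1,\varepsilon_1,\alpha_1)=(\pi/2,\,k^{-3/5},\,k^{-2/5}),\qquad(\omega_2,\varepsilon_2,\alpha_2)=(\pi/4,\,k^{-4/5},\,k^{-1/5}).$$

Assumptions (A.2)–(A.8) hold with $\rho=1/k$, but the resonance $m=2$ has $\varepsilon_1\alpha_2^2=\rho$. For the game above, $h=u_2^2$ and

$$\Delta x_2\simeq-\delta\rho x_2,\qquad\Delta x_1\simeq-\delta\rho(2x_1-1+\psi).$$

Applying Lemma 2 to $x_2$ and then to $x_1-\frac12$ gives $u(k)\to(\frac12,0)$, whereas $u^*=(0,0)$. This is a counterexample to [1, Theorem 1] as printed.

*2) The Boundary of the Ball:* Even under (R), inequality (5) on the open ball is insufficient. Take two players with distinct frequencies, $\varepsilon_i=k^{-3/5}$, and $\alpha_i=k^{-2/5}$. Give both the cost $\delta P$, where

$$P(u)=|u|^2-4a_1a_2+a_1^4+a_2^4,\qquad a_i=\operatorname{Re}u_i.$$

The critical points are $0$ and $\pm(1,1)/\sqrt2$. Hence $V=P$ satisfies the inequality in the punctured open unit ball.

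Put $D=1-|x|^2$ and $s=(\operatorname{Re}x_1)^2+(\operatorname{Re}x_2)^2$. Then $x^T\nabla P(x)\ge2|x|^2-4s+2s^2\ge-2D$. In the unit ball, (10) becomes

$$x(k+T)=x(k)-\frac{\delta T}{2k}\nabla P(x(k))+O(\delta k^{-6/5}).$$

It follows that

$$D(k+T)\ge\Big(1-\frac{2\delta T}k\Big)D(k)-C\delta k^{-6/5},\qquad P(x(k+T))\le P(x(k))+C\delta k^{-6/5}.$$

Start at $x(1)=(\frac12,\frac12)$, where $D=\frac12$ and $P=-\frac38$. For small $\delta$, induction gives $D(k)\ge\frac12k^{-1/10}$ and $P(x(k))\le-\frac14$ at $k=1,T+1,\dots$. Between these times, $x$ moves by only $O(\delta k^{-3/5})$. The trajectory therefore stays in the open unit ball and does not tend to $0$.

*3) The Domain of Analyticity:* In [1], the costs are analytic on an open ball $B_u$ containing all the sets $u^*+B+u_0(k)$. This implies $u^*+\overline B\subset B_u$, as (A.11) requires.

To see this, let $c$ be the center of $u^*+B$ relative to that of $B_u$, and let $r$ be the difference of their radii. Then $|c+u_0(k)|\le r$, so $|c|\le r$. If $|c|=r$, then $|u_0|^2\le-2c^Tu_0$. The series $\sum u_0$ converges by Lemma 1(1) and Dirichlet's test, so $u_0\in\ell^2$. But $\alpha_i\notin\ell^2$ by (A.4) and (A.5). Lemma 1(1) then forces $F_i(\lambda_i)=0$ for all $i$, so $K=0$, contradicting (A.12). Hence $|c|<r$.

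*4) Mobile Sensor Networks:* The schemes for velocity-actuated and force-actuated vehicles in [1, Section V] are instances of (1)–(3). They have $G_i=1$ and, respectively, $F_i=\tau$ and $F_i=\frac12\tau^2(1+z^{-1})$, where $\tau$ is the sampling period. Theorem 1 thus gives [1, Corollaries 1 and 2] with the same two amendments. We do not treat the separate unicycle scheme.

## V. Conclusion

We have proved the convergence theorem of [1], with the Lyapunov inequality on the closed ball and condition (R), from one filter identity, an average over one period, and a deterministic Lyapunov argument. Removing the filters first avoids both the analysis of correlated noise and the tracking of Taylor terms through the loop. It also isolates the resonant terms, and so identifies exactly the gains and frequencies for which the theorem holds.

## Appendix

*Proof of Lemma 1:* Free responses are summable, so we may assume zero initial states and extend all sequences by zero to $k\le0$. The function $M$ is a power series in $z^{-1}$ with radius of convergence greater than one. For $|\mu|=1$, division therefore gives

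$$M(z)=M(\mu)+(1-\mu z^{-1})R(z),$$

where $R$ is a stable filter with complex coefficients.

For part 1, take $\mu=\lambda$. The difference in question is $R[\lambda^k(a(k)-a(k-1))]$, which is in $\ell^1$.

For part 2, take $\mu=1$. The partial sums of $M[y]-M(1)y$ telescope to $R[y]$, which tends to zero.

For part 3, note that every tame $s$ satisfies

$$\sum_ka^2|s|^2<\infty,\qquad\sum_k|\Delta a|\,|s|<\infty\quad\text{a.s.}\tag{12}$$

This is immediate for its bounded part, and follows by taking expectations for the other part. In particular, $ay\in\ell^2$. Now take $\mu=\bar\lambda$ and the tame sequence $s=\lambda^kR[y]$. Then

$$\sum_{k=1}^na\lambda^k\big(M[y]-M(\bar\lambda)y\big)=\sum_{k=1}^na(k)\big(s(k)-s(k-1)\big)=a(n)s(n)-\sum_{k=1}^{n-1}\Delta a(k)\,s(k),$$

which converges a.s. by (12). ∎

*Proof of Lemma 2:* Let $y\to0$ solve (6) with $e=\Delta x+\rho f(x)$, and put $\zeta=x-y$. Then $\zeta$ is bounded and $\Delta\zeta=-\rho(f(x)-y)$. Hence $|\Delta\zeta|\le L\rho$ for some $L>0$, and

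$$\Delta V(\zeta)=-\rho\big(\nabla V(x)^Tf(x)+o(1)\big).$$

By compactness, for each $r>0$ there is $c(r)>0$ such that

$$\Delta V(\zeta(k))\le-c(r)\rho(k)\quad\text{for all large }k\text{ with }|\zeta(k)|\ge r.\tag{13}$$

Since $V(\zeta)$ is bounded and $\sum\rho=\infty$, it follows that $\liminf|\zeta|=0$.

Suppose that $|\zeta(n)|>2r$ for infinitely many $n$, and fix $0<\eta<r$. For a large such $n$, let $s$ be the last time before $n$, and $t$ the first time after $n$, at which $|\zeta|<\eta$. Since $s\to\infty$ with $n$, we have $|\zeta(s+1)|<2\eta$. By (13) with radius $\eta$, $V(\zeta)$ decreases at every step from $s+1$ to $t$.

From time $n$ until it next enters the ball of radius $r$, the sequence travels a distance of at least $r$. The values of $\rho$ over these steps therefore sum to at least $r/L$, and (13) gives

$$V(\zeta(s+1))-V(\zeta(t))\ge c(r)\,r/L.$$

Both points lie within $2\eta$ of the origin, and the right side does not depend on $\eta$. For small $\eta$ this contradicts the continuity of $V$. Hence $\zeta\to0$, and so $x\to0$. ∎
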